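\documentclass{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\dmin}{\Delta_{\min}}

\title{Copeland Dueling Bandits in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known regret bounds for the $K$-armed Copeland dueling bandit problem either contain a term quadratic in $K$ or degrade when any two arms are nearly tied. We propose an anytime, parameter-free algorithm, {\bf Copeland Search and Certify (CSC)}, that attains the optimal asymptotic constant on every instance and also scales well in finite time. If the winner has boundedly many losses, its regret is $\cO(K\log T)+\widetilde{\cO}(K)$, with constants that depend only on the gaps of the winners and the \emph{median} losing gap of each other arm. Zoghi et al.\ asked whether such scaling can be combined with the larger gap in their CCB bound. For a unique winner, we show that it can if the winner has at most one loss, and that it cannot once two losses are allowed. Finally, a second algorithm, {\bf Prune and Count (PC)}, and a matching lower bound show that the minimax regret, when the winner has at most $L$ losses and all gaps are at least $g$, is $\Theta\big(((K+L^2)\log T+KL\log(L+1))/g^2\big)$ for all $T\ge\mathrm{poly}(K/g)$.
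\end{abstract}

\section{Introduction}

In the \emph{dueling bandit problem} \cite{yue}, a learner repeatedly picks two of $K$ arms and sees a noisy verdict on which is better. Such feedback is typical when rankers or recommendations are judged by users. Preferences can be cyclic, so there may be no \emph{Condorcet winner}, that is, no arm that beats all the others. A natural target is then a \emph{Copeland winner}, an arm with the fewest losses.

Zoghi, Karnin, Whiteson and de Rijke \cite{zoghi} gave two algorithms for this target, CCB and SCB. With $C$ winners, each having $L_C$ losses, they summarize the respective regret bounds as
\begin{equation}\label{eq:old}
\cO\left(\frac{K^2+(C+L_C)K\ln T}{\Delta^2}\right)\qquad\text{and}\qquad\cO\left(\frac{K(L_C+\ln K)\ln T}{\dmin^2}\right).
\end{equation}
Here $\dmin$ is the smallest gap between any two arms. The gap $\Delta$ can be far larger, because among pairs of non-winners it involves only the $L_C+1$ heaviest losses of each arm. They left open whether one algorithm can scale like SCB and depend on the gaps like CCB. Later work found the best coefficient of $\ln T$ as $T\to\infty$ \cite{komiyama}, but with an algorithm that samples every pair. For large $K$, that quadratic cost dominates unless $T$ is exponentially large.

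Our approach separates the cost of \emph{finding} evidence that an arm is a winner from the cost of \emph{confirming} that evidence. Only the second has to grow with $T$. We make three contributions:
\begin{enumerate}
\item We propose {\bf Copeland Search and Certify (CSC)}, whose expected regret improves on both bounds in \eqref{eq:old} and is asymptotically optimal on every instance (Theorem~\ref{thm:csc}). For bounded $L_C$, it is nearly linear in $K$ even if half the losses of every non-winner are near-ties (Corollary~\ref{cor:q}).
\item We determine the minimax regret up to an absolute constant, jointly in $K$, $L_C$, $\dmin$ and $T$ (Theorem~\ref{thm:minimax}). The upper bound comes from {\bf Prune and Count (PC)}, which is given these parameters. CSC needs none of them and loses only a logarithm in the term that does not depend on $T$.
\item We answer the question of \cite{zoghi}. In general the answer is negative: no algorithm has regret $K^{2-\eta}\,\mathrm{poly}(\ln T/\Delta)$, even for $C=1$ and $L_C\le2$ (Corollary~\ref{cor:no}). For $C=1$ and $L_C\le1$, CSC has regret $\cO(K\ln T/\Delta^2)$.
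\end{enumerate}

\section{Problem Setting}

There are $K\ge2$ arms $a_1,\dots,a_K$ and an unknown preference matrix $\vP=[p_{ij}]$ with $p_{ij}+p_{ji}=1$. At each time-step the learner compares two arms $a_i,a_j$, possibly equal, and $a_i$ wins with probability $p_{ij}$, independently of the past. We say that $a_i$ \emph{beats} $a_j$ if $p_{ij}>\frac12$. Let $L_i$ be the number of arms that beat $a_i$, and let $L_C=\min_iL_i$. In the analysis, the Copeland winners, which are the arms with $L_i=L_C$, are labeled $a_1,\dots,a_C$.

\begin{definition}
As in \cite{zoghi}, comparing $a_i$ with $a_j$ incurs {\bf regret} $r_{ij}=(L_i+L_j-2L_C)/(K-1)\in[0,2]$. We write $R_T$ for the expected total regret of the first $T$ time-steps.
\end{definition}

The \emph{gap} of a pair is $\Delta_{ij}=|p_{ij}-\frac12|$, and $\dmin=\min_{i\ne j}\Delta_{ij}$. We write $d(\gamma)=\mathrm{KL}(\mathrm{Ber}(\frac12+\gamma)\,\|\,\mathrm{Ber}(\frac12))$, which satisfies $2\gamma^2\le d(\gamma)\le4\gamma^2$. Unless stated otherwise, $\cO$, $\Omega$ and $\Theta$ hide absolute constants only.

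\section{Related Work}

The strongest asymptotic result is due to Komiyama, Honda and Nakagawa \cite{komiyama}. They characterize the optimal coefficient of $\ln T$ by a linear program, and their CW-RMED algorithm attains it when the program has a unique solution. CW-RMED samples all pairs, and its guarantee has an instance-dependent $o(\ln T)$ remainder. Our certificates are the feasible points of their program. Spreading weight evenly over several losses of an arm is also their idea, and they note that the dependence on $C$ can be removed asymptotically while that on $L_C$ sometimes cannot. Double Thompson Sampling \cite{wu} has regret $\cO(K(C+L_C)\ln T+K^2\ln\ln T+K^3)$ for fixed gaps, under an additional no-ties condition. If a Condorcet winner is promised, bounds without a quadratic term are known \cite{saha,maiti}.

A second group of results concerns identifying a winner at a fixed confidence. Karnin \cite{karnin} introduced the scheme of exploring at low confidence and verifying at high confidence, and applied it to Condorcet and Copeland winners. CSC follows this scheme. Saad, Thuot and Verzelen \cite{saad} recently proved upper and lower bounds for Condorcet identification that trade the cost of locating a heavy loss of each arm against the cost of certifying it. Theorem~\ref{thm:csc}(a) and Theorem~\ref{thm:tradeoff} are counterparts of their trade-off for Copeland regret, where each arm needs several losses and the number needed is unknown. Bengs, Haddenhorst and H\"ullermeier \cite{bengs} study Copeland identification, with worst-case bounds quadratic in $K$.

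Several of our subroutines have precedents. Without noise, Beretta et al.\ \cite{beretta} find a Copeland winner with an optimal $\cO(K(L_C+1))$ queries. Our knockout is a threshold-free version of their algorithm, with a pairing rule close to that of \cite{bengs}. Our probes resemble the random brackets of \cite{katz}. PC prunes arms in the manner of \cite{maiti,saad} and uses asymmetric sequential tests as in sparse recovery \cite{malloy}. The factor $\ln(L+1)$ in our minimax rate is analogous to the one for noisy threshold functions \cite{feige}.

\section{Method}

\subsection{Copeland Search and Certify (CSC)}

An \emph{arc} $e=(i,j)$ stands for the claim that $a_i$ beats $a_j$. We write $r_e$, $\Delta_e$ and so on for the quantities of its pair. A \emph{tournament} has one arc per pair, and $E^*$ is the true tournament.

\begin{definition}
Let $E$ contain at most one arc per pair. A {\bf certificate} for $a_w$ on $E$ is a vector $x\in[0,1]^E$ such that $\sum_{e\in E\setminus G}x_e\ge1$ for every tournament $G$ in which $a_w$ is not a Copeland winner. These vectors form a possibly empty polytope $X_w(E)$.
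\end{definition}

CSC (Algorithm~\ref{alg:csc}) runs in epochs with doubling budgets $n$. In each epoch it searches for arcs using fresh comparisons and picks a cheap certificate on the arcs it has found. It then alternates between testing the certificate more strictly and exploiting the certified arm for longer.

\paragraph{Resolved pairs.} Let $\lambda=4\ln n$ and $\rho(N)=\sqrt{\lambda/N}$. Let $N_{ij}$ and $\hat p_{ij}$ be the count and empirical mean of a pair in the current search. The pair is \emph{resolved}, with arc $e=(i,j)$, if $N_{ij}\ge1$ and $\hat p_{ij}-\frac12\ge5\rho(N_{ij})$. We then put $\gamma_e=\hat p_{ij}-\frac12-2\rho(N_{ij})$. An arm is \emph{closed} if all its pairs are resolved, and \emph{open} otherwise. Let $\underline L_i$ be the number of resolved losses of $a_i$, and let $\overline L_i$ be $K-1$ minus its number of resolved wins. The estimated cost of a certificate on the set $E$ of resolved arcs is
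\[
\hat c(x)=\sum_{e\in E}\frac{\bar r_ex_e}{d(\gamma_e)},\qquad\text{where}\quad\bar r_{ij}=\frac{\overline L_i+\overline L_j-2\min_l\underline L_l}{K-1}\in[0,2].
\]

\paragraph{Knockouts.} A \emph{knockout with cap $M$} plays at most one \emph{match} per pair and keeps its own tally of defeats, initially zero. Among the arms with a match left to play, it picks an arm $a_i$ with the fewest defeats. Among the arms that $a_i$ has not played, it picks an arm $a_j$ with the fewest defeats. It compares the two for as long as the pair is unresolved and $N_{ij}<M$. It then records a defeat for the empirical loser, and repeats. Ties are broken by index throughout.

\paragraph{Probes.} Each arm $a_i$ has a random ranking $\pi_i$ of its opponents, with values $1,\dots,K-1$. A \emph{probe} of $a_i$ makes three comparisons, stopping early if $a_i$ closes. Each is with an opponent $a_j$ whose pair with $a_i$ is currently unresolved. The first minimizes $N_{ij}$, the second minimizes $\pi_i(j)(N_{ij}+1)$, and the third minimizes $\pi_i(j)$. Let $z_i$ be the number of probes of $a_i$ so far in the epoch.

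The last stage of the search (Algorithm~\ref{alg:search}) probes each arm in proportion to the current price of confirming that it has $\ell$ losses. If the resolved losses of $a_i$ have values $\gamma_{i(1)}\ge\gamma_{i(2)}\ge\cdots$, this price is
\begin{equation}\label{eq:v}
v_i=\min_{\max\{\ell,1\}\le m\le\underline L_i}\ \frac1{m-\ell+1}\sum_{t=1}^m\gamma_{i(t)}^{-2},\qquad\text{with }\min\varnothing=\infty.
\end{equation}

\begin{algorithm}[t]
\caption{Copeland Search and Certify}\label{alg:csc}
\begin{algorithmic}[1]
\STATE Draw $\pi_1,\dots,\pi_K$ uniformly at random. Give each pair an empty \emph{archive}, kept across epochs.
\FOR{$k=\lceil\log_2K\rceil+1,\lceil\log_2K\rceil+2,\dots$}
\STATE Set $n=2^k$ and run Algorithm~\ref{alg:search} to obtain $E$. Its comparisons do not enter the archives.
\STATE Set $\hat c=\min_w\min_{x\in X_w(E)}\hat c(x)$. If there is no certificate, go to the next epoch.
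\STATE Take the least $w$ for which $Y_w=\{x\in X_w(E):\hat c(x)\le(1+1/k)\hat c\}$ is non-empty. Let $x$ be the point of $Y_w$ of least Euclidean norm.
\STATE Set $B=n^2$ if all pairs are resolved, and $B=\lfloor n/(1+\hat c)\rfloor$ otherwise.
\FOR{$\beta=1,\dots,B$}
\STATE For each $e\in E$, compare its pair until the archive holds at least $m_e(\beta)=N_e+\lfloor x_e\beta/d(\gamma_e)\rfloor$ outcomes.
\STATE {\bf Test:} if for some $e=(i,j)\in E$, arm $a_i$ won less than a fraction $\frac12+\gamma_e$ of the first $m_e(\beta)$ archived outcomes, go to the next epoch.
\STATE {\bf Exploit:} compare $a_w$ with itself $\lfloor\exp(\beta)/\beta^2\rfloor$ times.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Search with budget $n$ (at most $5n$ comparisons)}\label{alg:search}
\begin{algorithmic}[1]
\STATE Compare every pair $\lfloor n/K^2\rfloor$ times.
\STATE Run a knockout with cap $\infty$, allowing it at most $n$ comparisons.
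\STATE Run a new knockout with cap $\lfloor n/(5K)\rfloor$, allowing it at most $n$ comparisons.
\STATE Repeat $\lfloor n/3\rfloor$ times, or until no arm is open: probe the open arm with the least $\underline L_i$.
\STATE Fix $\ell=\min_i\overline L_i$. Repeat $\lfloor n/3\rfloor$ times, or until no arm is open: probe the open arm with the least $z_i/v_i$.
\STATE Return the set $E$ of resolved arcs.
\end{algorithmic}
\end{algorithm}

We refer to Lines 1--5 of Algorithm~\ref{alg:search} as Stages 1--5. After Stage 1 only unresolved pairs are compared, so a resolved arc keeps its value $\gamma_e$ for the rest of the epoch.

\subsection{Prune and Count (PC)}

PC (Algorithm~\ref{alg:pc}) is given $T$, a bound $L\ge L_C$ and a bound $g\le\dmin$. It first reduces the field to $\cO(L+1)$ candidates. It then counts their losses with a sequential test that dismisses a win quickly but accepts a loss only on strong evidence. The counts may be too low, but they are almost never too high. Hence only the apparent leader needs a careful recount.

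\begin{algorithm}[t]
\caption{Prune and Count}\label{alg:pc}
\begin{algorithmic}[1]
\STATE Let $A$ be the set of all arms, $b_-=\lceil\ln(400(L+1)^2)/(4g)\rceil$ and $b_+=\lceil(\ln T)/g\rceil$.
\WHILE{$|A|>100(L+1)$}
\STATE Each arm in $A$ issues $\lceil200\ln T\rceil$ challenges to other arms of $A$, drawn independently and uniformly. Each challenge is decided by a majority of $\lceil3/g^2\rceil$ comparisons.
\STATE Remove from $A$ the $\lfloor|A|/4\rfloor$ arms that lost the most of their own challenges.
\ENDWHILE
\REPEAT
\STATE Erase all marks. For each $a_i\in A$, scan the other $K-1$ arms $a_j$ in order, stopping once $a_i$ has $L+1$ marks. To scan $a_j$, make fresh comparisons until the wins of $a_j$ minus those of $a_i$ equal $-b_-$ or $b_+$. In the latter case, mark $a_i$.
\STATE Let $a_w\in A$ have the fewest marks. Recount its losses by a majority of $\lceil2\ln T/g^2\rceil$ fresh comparisons with each other arm.
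\UNTIL{the recount is at most the number of marks of $a_w$}
\STATE Compare $a_w$ with itself until time $T$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

Like \cite{zoghi,komiyama}, we assume throughout:
\begin{itemize}
\item[{\bf A}] $p_{ij}\ne\frac12$ whenever $i\ne j$.
\end{itemize}
We take $T\ge3$, and we take $C<K$, since otherwise there is no regret. We will often use the following fact, which is proved by counting the arcs among the arms concerned.

\begin{lemma}[{\cite[Lemma 15]{zoghi}}]\label{lem:count}
In any tournament, at most $2h+1$ arms have at most $h$ losses.
\end{lemma}

\subsection{Copeland Search and Certify}

The following quantities appear in our bounds.

\begin{definition}\label{def:q}
Let $H_i=\sum_{j\ne i}\Delta_{ij}^{-2}$, and let $\Delta_{i(1)}\ge\dots\ge\Delta_{i(L_i)}$ be the gaps of the losses of $a_i$.
\begin{enumerate}
\item The gap of CCB is $\Delta=\min\{\min_{i\le C<j}\Delta_{ij},\ \min_{i>C}\Delta_{i(L_C+1)}\}$.
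\item $W=\min_{w\le C}\sum_{j>C}\Delta_{wj}^{-2}+\sum_{i\le C<j:\,p_{ij}<1/2}\Delta_{ij}^{-2}$.
\item For integers $\vs=(s_i)_{i>C}$ with $L_C<s_i\le L_i$, the {\bf confirmation cost} and the {\bf search cost} are
\[
V(\vs)=W+\sum_{i>C}\frac1{s_i-L_C}\sum_{t=1}^{s_i}\Delta_{i(t)}^{-2},\qquad S(\vs)=\sum_{i\le C}H_i+\sum_{i>C}S_i,
\]
where
\[
S_i=\min\Big\{\sum_{j\ne i}\frac1{\max\{\Delta_{ij},\Delta_{i(s_i)}\}^2},\ \ \frac{L_C+1}{s_i}\cdot\frac{K(1+\ln K)}{\Delta_{i(s_i)}^2},\ \ \frac{L_C+1}{s_i}H_i\Big\}.
\]
\item $c^*=\min_w\min_{x\in X_w(E^*)}c(x)$, where $c(x)=\sum_er_ex_e/d(\Delta_e)$.
\end{enumerate}
\end{definition}

By \cite[Theorem 2]{komiyama}, any algorithm whose regret is $o(T^a)$ for all $a>0$ on all instances has $\liminf R_T/\ln T\ge c^*$.\footnote{Their variables are $x_e/d(\Delta_e)$ and their regret is half of ours. Their constraints list sets of reversed arcs made up of wins of $a_w$ and losses of one rival. Every set of reversals that dethrones $a_w$ contains a listed set, so the feasible regions agree.}

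We think of all outcomes as drawn in advance, with an independent sequence for each archive and for each pair in each search. We condition on the rankings $\pi_i$ until we explicitly average over them.

\begin{definition}
An epoch is {\bf good} if (i) for every pair and every $N\le5n$, the mean of its first $N$ search outcomes is within $\rho(N)$ of the true mean, and (ii) if a certificate is chosen, then for every $e\in E$ and $\beta\le B$, the mean of the first $m_e(\beta)$ archive outcomes is within $\rho(m_e(\beta))$ of the true mean.
\end{definition}

In a good epoch, resolved arcs are true, and a pair with $N_{ij}\ge36\lambda/\Delta_{ij}^2$ is resolved. The definitions then give
\begin{align}
\max\{\Delta_e/2,\ \Delta_e-3\rho(N_e)\}\le\gamma_e&\le\Delta_e-\rho(N_e)&&\text{for resolved arcs,}\label{eq:res}\\
N_{ij}+1&<37\lambda/\Delta_{ij}^2&&\text{for unresolved pairs.}\label{eq:unres}
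\end{align}

The analysis has two steps. The first, proved in Appendix~\ref{app:red}, reduces regret to the budget that the search needs to find a cheap certificate.

\begin{proposition}\label{prop:red}
If every good epoch with $n\ge n_0$ has $\hat c\le c_0$, then the expected regret of CSC is $\cO(K+n_0+(1+c_0)\ln T)$.
\end{proposition}

The second step bounds that budget using three lemmas, proved in Appendix~\ref{app:search}.

\begin{lemma}\label{lem:ko}
Let $h\ge0$ be an integer. Whatever the outcomes, after at most $K(3h+2)$ matches of a knockout, every arm has played all its matches or has more than $h$ defeats.
\end{lemma}

\begin{lemma}\label{lem:probe}
Let $1\le m\le s\le L_i$. Among the opponents in the $s$ heaviest losses of $a_i$, call the first $m$ in the ranking $\pi_i$ the \emph{targets}, and let $\kappa$ be the rank of the last target. Define
\[
\sigma_i=\min\Big\{\sum_{j\ne i}\frac1{\max\{\Delta_{ij},\Delta_{i(s)}\}^2},\ \ \frac{\kappa(1+\ln K)}{\Delta_{i(s)}^2},\ \ \sum_{j:\,\pi_i(j)\le\kappa}\frac1{\Delta_{ij}^2}\Big\}.
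\]
In a good epoch, the losses of $a_i$ to all its targets are resolved whenever $z_i\ge37\lambda\sigma_i$.
\end{lemma}

\begin{lemma}\label{lem:bal}
Consider a good epoch in which all winners are closed when Stage 5 begins. For $i>C$, let $\sigma_i\ge0$ and $V_i>0$ be any numbers such that, during Stage 5, $v_i\le V_i$ whenever $a_i$ is closed or $z_i\ge37\lambda\sigma_i$. If $\sigma\ge\max\{K,\sum_{i>C}\sigma_i\}$ and $n\ge120\lambda\sigma$, then $\hat c\le4W+38\sum_{i>C}V_i$.
\end{lemma}

Our main result is the following. All four parts hold for the same algorithm.

\begin{theorem}\label{thm:csc}
On every instance satisfying Assumption {\bf A}, CSC has the following guarantees.
\begin{enumerate}
\item[(a)] For all $T$ and all $\vs$, \ $R_T=\cO\big(V(\vs)\ln T+S(\vs)\ln S(\vs)\big)$.
\item[(b)] For all $T$, \ $\displaystyle R_T=\cO\left(\frac{(K+L_C^2)\ln T+KL_C\ln(K/\dmin)}{\dmin^2}\right)$.
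\item[(c)] If $C=1$ and $L_C\le1$, then $R_T=\cO(K\ln T/\Delta^2)$ for all $T$.
\item[(d)] $\limsup_{T\to\infty}R_T/\ln T\le c^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two observations. First, for a constant $c$ and $\sigma\ge2$, the condition $n\ge c\lambda\sigma$ holds for all $n\ge n_0$ with $n_0=\cO(\sigma\ln\sigma)$. Second, since $R_T\le2T$, a term $\sigma\ln\sigma$ in a regret bound may be replaced by $\sigma\ln\min\{\sigma,T\}$. All epochs considered below are good.

\emph{Part (a).} For $i>C$, take the targets and $\sigma_i$ from Lemma~\ref{lem:probe} with $s=s_i$ and $m=m_i:=\min\{s_i,2L_C+1\}$. Put
\[
\sigma=\sum_{i\le C}H_i+\sum_{i>C}\sigma_i\ \ge K,\qquad V_i=\frac4{m_i-L_C+1}\sum_{\text{targets }j}\Delta_{ij}^{-2},
\]
and let $n\ge120\lambda\sigma$. While some winner is open, Stage 4 probes only arms with $\underline L_i\le L_C$. Such an arm is a winner or has an unresolved target, because $m_i>L_C$. By \eqref{eq:unres} and Lemma~\ref{lem:probe}, there are at most $37\lambda\sigma+K<\lfloor n/3\rfloor$ such probes. So Stage 4 closes all winners, and $\ell=L_C$. By \eqref{eq:res}, $v_i\le V_i$ once the targets of $a_i$ are resolved. Lemma~\ref{lem:bal} and Proposition~\ref{prop:red} therefore bound the regret, given the rankings, by $\cO(\sigma\ln\sigma+(W+\sum_iV_i)\ln T)$.

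We now average over the rankings. Each of the $s_i$ heaviest losses is a target with probability $m_i/s_i$, so $\E V_i\le\frac8{s_i-L_C}\sum_{t\le s_i}\Delta_{i(t)}^{-2}$. Any other opponent has rank at most $\kappa$ with probability $m_i/(s_i+1)$. Hence $\E\kappa\le Km_i/s_i$, and the third entry in $\sigma_i$ has mean at most $H_im_i/s_i$. This gives $\E\sigma_i\le2S_i$. The first entry in $\sigma_i$ is at most $\min\{H_i,K\Delta_{i(s_i)}^{-2}\}$, so $\sigma_i\le KS_i$ always. Thus $\sigma\le KS(\vs)\le S(\vs)^2$ and $\E[\sigma\ln\sigma]\le4S(\vs)\ln S(\vs)$.

\emph{Part (b).} Put $\sigma=K(L_C+1)/\dmin^2$ and let $n\ge222\lambda\sigma$. By \eqref{eq:unres}, Stage 2 can afford $K(6L_C+2)$ matches, and each defeat it records is a resolved loss. By Lemma~\ref{lem:ko} with $h=2L_C$, it closes all winners and resolves at least $\min\{L_i,2L_C+1\}$ losses of every other arm. So Lemma~\ref{lem:bal} applies with $\sigma_i=0$, with $V_i=8/\dmin^2$ if $L_i>2L_C$, and with $V_i=4L_C/\dmin^2$ otherwise. By Lemma~\ref{lem:count}, the second case occurs at most $4L_C+1$ times, and $C\le2L_C+1$. As $W\le(K+CL_C)/\dmin^2$, we get $\hat c=\cO((K+L_C^2)/\dmin^2)$. Proposition~\ref{prop:red} gives the claim, because
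\[
\sigma\ln\min\{\sigma,T\}\le\big(K\ln T+2KL_C\ln(K/\dmin)\big)/\dmin^2.
\]

\emph{Part (c).} Put $\sigma=K/\Delta^2$ and let $n\ge185\lambda\sigma$. The cap in Stage 3 is at least $36\lambda/\Delta^2$, so each match of $a_1$ ends resolved, and $a_1$ suffers at most one defeat. The stage can afford $5K$ matches, so Lemma~\ref{lem:ko} with $h=1$ shows that it closes $a_1$. As $\ell\le1$, every arm beaten by $a_1$ now has $v_i\le4/\Delta^2$, and for these arms we take $\sigma_i=0$. At most one arm beats $a_1$. It has a loss with gap at least $\Delta$, so by Lemma~\ref{lem:probe} with $m=s=1$ we may take $\sigma_i=K/\Delta^2$ for it. Lemma~\ref{lem:bal} with $V_i=4/\Delta^2$ gives $\hat c=\cO(K/\Delta^2)$. Proposition~\ref{prop:red} and the second observation give the claim.

\emph{Part (d)} is proved in Appendix~\ref{app:asym}.
\end{proof}

\begin{remark}\rm
The theorem also compares with the unsimplified bounds of \cite{zoghi}.

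For CCB \cite[Theorem 11]{zoghi}, take $s_i=L_C+1$. In the notation of that paper, $V(\vs)\le2A^{(3)}$ and $S(\vs)\le4\sum_{i\ne j}(\Delta^*_{ij})^{-2}$, so $S(\vs)\ln S(\vs)=\cO(A^{(1)}_\delta)$. Part (a) is therefore never worse than the CCB bound, up to a constant factor.

For SCB \cite[Theorem 13]{zoghi}, the stated coefficient of $\ln T$ is of order $\Gamma=\sum_iH_iL_i/\max\{L_i-L_C,1\}^2$. If there is no Condorcet winner, the choice $s_i=L_i$ gives $V(\vs)\le2\Gamma$ and $S(\vs)\le(L_C+1)\Gamma$, which recovers that bound for bounded $L_C$. For all $L_C$, part (b) lowers the factor $K(L_C+\ln K)$ of $\ln T$ in \eqref{eq:old} to $K+L_C^2$, and its second logarithm may be capped at $\ln T$.
\end{remark}

Intermediate choices of $\vs$ avoid both $K^2$ and $\dmin$. For $q\in(0,1]$, let $s_i=\max\{L_C+1,\lceil qL_i\rceil\}$ and define the \emph{quantile gap}
\[
\Delta_q=\min\Big\{\min_{i\le C,\,j\ne i}\Delta_{ij},\ \min_{i>C}\Delta_{i(s_i)}\Big\}.
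\]
It equals $\dmin$ at $q=1$. If the winner is unique, it equals $\Delta$ at $q=1/K$.

\begin{corollary}\label{cor:q}
For all $q\in(0,1]$, CSC satisfies
\[
R_T=\cO\left(\frac{K(L_C+1)}{\Delta_q^2}\Big(\ln T+\frac{\ln^2K\,\ln(K/\Delta_q)}q\Big)\right).
\]
\end{corollary}

\begin{proof}
Since $s_i/(s_i-L_C)\le L_C+1$, we have $V(\vs)=\cO(K(L_C+1)/\Delta_q^2)$. By Lemma~\ref{lem:count}, the $t$-th smallest $L_i$ is at least $(t-1)/2$, so $\sum_{i>C}1/s_i=\cO(\ln K/q)$. The second entry in $S_i$ and $C\le2L_C+1$ then give $S(\vs)=\cO(K(L_C+1)\ln^2K/(q\Delta_q^2))$. The first entry gives $S(\vs)\le K^2/\Delta_q^2$, which bounds the logarithm.
\end{proof}

\subsection{Prune and Count and the Minimax Regret}

Let $\mathcal M(K,L,g)$ be the class of $K$-armed instances with $L_C\le L$ and $\dmin\ge g$.

\begin{theorem}\label{thm:minimax}
For integers $0\le L\le K$, any $g\in(0,\frac14]$ and any $T\ge(K/g)^{20}$,
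\[
\inf_{\textup{algorithms}}\ \sup_{\mathcal M(K,L,g)}R_T=\Theta(\Phi),\qquad\text{where}\quad\Phi=\frac{(K+L^2)\ln T+KL\ln(L+1)}{g^2}.
\]
PC attains the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. Each term has its own cause. Every non-winner needs a confirmed loss, which costs $K\ln T$. There can be about $L$ close rivals, each needing about $L$ confirmed losses, which costs $L^2\ln T$. Locating those losses among $K$ opponents costs $K\ln L$ per rival. By Theorem~\ref{thm:csc}(b), CSC attains the same rate without knowing any parameter when $L$ is bounded, and also when $\ln T\ge L\ln(K/g)$.

\subsection{The Price of a Larger Gap}

One might hope to remove the factor $1/q$ from Corollary~\ref{cor:q}. The next result, proved in Appendix~\ref{app:tradeoff}, shows that an algorithm which avoids this cost must suffer linear regret on another instance.

\begin{theorem}\label{thm:tradeoff}
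Let $K\ge16$, $q\in[\frac1K,\frac14]$, $g\in(0,\frac14]$ and $T\ge1/(qg^2)$. Every algorithm satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $R_T\ge10^{-4}K/(qg^2)$ on some instance with $C=1$, $L_C=2$ and $\Delta=\Delta_q=g$;
\item[(ii)] $R_T\ge T/(4K)$ on some instance with $C=1$, $L_C\le1$ and $\dmin\ge g\sqrt q$.
\end{enumerate}
\end{theorem}

At $T=\lceil K^2/(qg)^2\rceil$, either alternative gives $R_T=\Omega(K/(q\Delta_q^2))$. So for $L_C\le2$, Corollary~\ref{cor:q} is tight up to logarithms over this whole range of $q$. The case $q=1/K$ gives the negative answer to the question of \cite{zoghi}.

\begin{corollary}\label{cor:no}
Fix $\eta,a>0$. No algorithm has $R_T=\cO\big(K^{2-\eta}(\ln T/\Delta)^a\big)$ for all $K$, all $T$ and all instances with $C=1$ and $L_C\le2$.
\end{corollary}

\begin{proof}
Take $q=1/K$, $g=\frac14$ and $T=\lceil K^{a+4}\rceil$, and let $K\to\infty$. On the instances in (i), the supposed bound is $o(K^2)$. On those in (ii), $\Delta\ge1/(4\sqrt K)$, so it is $o(K^{2+a})=o(T/K)$. Both alternatives fail for large $K$, a contradiction.
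\end{proof}

By Theorem~\ref{thm:csc}(c), the condition $L_C\le2$ cannot be lowered to $L_C\le1$.

\section{Conclusion}

We showed that asymptotic optimality and scalability are compatible in Copeland dueling bandits, and we determined the minimax regret. We also showed how much gap dependence a scalable algorithm can afford: relying on the heaviest fraction $q$ of each arm's losses costs about $K/(q\Delta_q^2)$, and this cost cannot be avoided.

Some questions remain. We do not know whether a parameter-free algorithm can replace $\ln(K/\dmin)$ by $\ln(L_C+1)$ in Theorem~\ref{thm:csc}(b). With several winners, our search cost depends on the gaps between them, as does the additive term of CCB, although comparing two winners incurs no regret. Finally, our guarantees are in expectation, and we have neither optimized the constants nor evaluated the algorithms empirically.

\appendix
\section*{Appendix}

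\section{Background Material}

We use the following standard facts; see \cite{ls} for the first two groups.

\paragraph{Concentration.} Let $\hat p$ be the mean of $m$ independent $\mathrm{Ber}(p)$ variables. Each of $\hat p\ge p+y$ and $\hat p\le p-y$ has probability at most $\exp(-2my^2)$ (Hoeffding). If $p\le\frac12$, then $\Pr(\hat p\ge\frac12+\gamma)\le\exp(-md(\gamma))$ (Chernoff). A sum of independent Bernoulli variables with total mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$.

\paragraph{Change of measure.} Let $P$ and $Q$ be the laws of an algorithm's history on two instances, up to a bounded stopping time. Then $\mathrm{KL}(P\|Q)$ is the sum over pairs of the expected number of comparisons under $P$ times the divergence of one comparison. For means $p,p'\in[\frac14,\frac34]$, the latter is at most $\frac{16}3(p-p')^2$. For any event $D$, we have $|P(D)-Q(D)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ (Pinsker) and $P(D)+Q(D^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$ (Bretagnolle--Huber).

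\paragraph{Random walks.} Let $b$ be a positive integer. A $\pm1$ walk from $0$ that steps up with probability at least $\frac12+g$ reaches $b$ in expected time at most $b/(2g)$. It ever reaches $-b$ with probability at most $(\frac{1-2g}{1+2g})^b\le\exp(-4gb)$.

\paragraph{Balanced tournaments.} On $h$ arms there is a tournament in which every arm has at least $\lfloor(h-1)/2\rfloor$ losses. We call it \emph{balanced}. For odd $h$, every arm has exactly $(h-1)/2$ losses.

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}

Call an epoch \emph{regular} if it is good and so is its predecessor, if it has one.

\begin{lemma}\label{lem:acc}
Over the entire run, the expected regret from exploitation, and from the searches and tests of epochs that are not regular, is $\cO(1)$.
\end{lemma}

\begin{proof}
We have $n\ge2K\ge4$. By Hoeffding's bound, condition (i) of a good epoch fails with probability at most $\frac{K^2}2\cdot5n\cdot2n^{-8}\le2n^{-4}$. The quantities $E$, $\gamma$, $w$, $x$, $B$ and $m_e(\beta)$ depend only on the current search, so they are independent of the archive sequences. Hence condition (ii) fails with probability at most $\frac{K^2}2\cdot n^2\cdot2n^{-8}\le n^{-4}$. An epoch therefore fails to be regular with probability $\cO(n^{-4})$.

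In any epoch, good or not, $\gamma_e\ge3\rho(N_e)$, so $1/d(\gamma_e)\le N_e$. The tests thus use at most $\sum_eN_e(1+n^2)=\cO(n^3)$ comparisons. So the searches and tests of epochs that are not regular contribute $\sum_k\cO(2^{-k})=\cO(1)$.

Exploitation incurs regret only if $a_w$ is not a winner. In that case, the definition of a certificate gives $\sum_{e\in E\setminus E^*}x_e\ge1$. In particular, some resolved arc is false, so (i) has failed. Condition on such a search. A false arc passes the test at level $\beta$ with probability at most $\exp(-m_e(\beta)d(\gamma_e))\le\exp(-x_e\beta)$. Different arcs use independent archives, so all of them pass with probability at most $\exp(-\beta)$. The expected regret from exploitation is thus at most $\sum_k2n^{-4}\sum_\beta2/\beta^2=\cO(1)$.
\end{proof}

Let $b$ be the least positive integer with $\exp(b)/b^2\ge T$. Then $b=\cO(\ln T)$ and $b/\ln T\to1$. Passing level $b$ uses up the horizon, so no higher level begins by time $T$. A good epoch passes all its tests: by \eqref{eq:res} and $m_e(\beta)\ge N_e$, each archive mean is at least $\frac12+\Delta_e-\rho(N_e)\ge\frac12+\gamma_e$. Therefore
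\begin{equation}\label{eq:last}
\text{no epoch after a good epoch with $B\ge b$ begins by time $T$.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
In a good epoch, $E\subseteq E^*$, $\bar r_e\ge r_e$ and $\gamma_e\le\Delta_e$. A certificate on $E$, extended by zeros, is a certificate on $E^*$, so $c^*\le\hat c$. Each epoch is good with positive probability, and hence $c^*\le c_0$.

Let $k^*$ be the first epoch with $n\ge\max\{n_0,(1+c_0)b\}$. Every good epoch from $k^*$ on has $B\ge b$. By \eqref{eq:last}, a regular epoch that begins by time $T$ has $k\le k^*$. Up to time $T$, its search and tests incur regret at most
\[
10n+\sum_{e\in E}r_eN_e+\hat c(x)\min\{B,b\}\ \le\ 20n+2\hat c\min\{B,b\},
\]
where the last term is absent if there is no certificate. If some pair is unresolved, then $\hat cB\le n$. The terms of order $n$ sum to $\cO(2^{k^*})=\cO(K+n_0+(1+c_0)b)$.

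It remains to sum the last term over the regular epochs in which all pairs are resolved. There $\bar r_e=r_e$ and $d(\gamma_e)\ge\Delta_e^2/2\ge d(\Delta_e)/8$, so $\hat c\le8c^*\le8c_0$. Also $B=4^k$. The values of $B$ below $b$ sum to at most $2b$, and by \eqref{eq:last} at most one of these epochs with $B\ge b$ begins by time $T$. The total is $\cO(c_0b)$. Lemma~\ref{lem:acc} covers all other regret.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:ko}, \ref{lem:probe} and \ref{lem:bal}}\label{app:search}

\begin{proof}[Proof of Lemma~\ref{lem:ko}]
Call an arm \emph{active} while it has at most $h$ defeats. Until the conclusion holds, the first arm of each match is active. A match between two active arms gives a defeat to an active arm, so there are at most $K(h+1)$ such matches.

Let $D$ be the set of arms that, while active, are picked first and paired with an inactive arm. For $a_i\in D$, let $t_i$ be the first time this happens. By the pairing rule, $a_i$ has by then played every other arm that is active at time $t_i$. If $a_i,a_j\in D$ and $t_i<t_j$, then $a_j$ is active at time $t_i$, so their match precedes both times. Thus each $a_i\in D$ has played all the rest of $D$ before $t_i$, and has lost at most $h$ of these matches. Lemma~\ref{lem:count}, applied to the recorded results within $D$, gives $|D|\le2h+1$. These arms account for at most $K(2h+1)$ further matches.
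\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Suppose that a target $a_{j^*}$ is unresolved after $z_i$ probes. Then each of these probes made three comparisons, and $a_{j^*}$ was eligible for all of them. Write $M(y)=37\lambda/y^2$ and $\delta=\Delta_{i(s)}$. By \eqref{eq:unres}, $N_{ij^*}+1<M(\delta)$ throughout. Each selection of an opponent $a_j$ increases $N_{ij}$, which limits how often each rule can select it.
\begin{enumerate}
\item The first rule selects $a_j$ only if $N_{ij}\le N_{ij^*}$ and the pair is unresolved. This happens fewer than $M(\max\{\Delta_{ij},\delta\})$ times.
\item The second rule selects $a_j$ only if $\pi_i(j)(N_{ij}+1)<\kappa M(\delta)$. This happens fewer than $\kappa M(\delta)/\pi_i(j)$ times.
\item The third rule selects $a_j$ only if $\pi_i(j)\le\kappa$, and then fewer than $M(\Delta_{ij})$ times.
\end{enumerate}
Each rule was used $z_i$ times. Summing each bound over $j$, with $\sum_j1/\pi_i(j)\le1+\ln K$, gives $z_i<37\lambda\sigma_i$.
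\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
The winners are closed, so $\ell=L_C$ and only non-winners are probed. Let $\theta=\lambda\sigma/\sum_iV_i$. If $a_i$ is probed while $z_i/v_i<\theta$, then $z_i<37\lambda\sigma_i$ or $z_i<\theta V_i$. The number of such probes is at most $38\lambda\sigma+K<\lfloor n/3\rfloor$. So at some moment of Stage 5, every open arm has $z_i/v_i\ge\theta$. At that moment each non-winner has $v_i\le V_i$ or $v_i\le z_i/\theta\le37\lambda\sigma_i/\theta$. The prices $v_i$ never increase, so at the end of the search
\[
\sum_{i>C}v_i\le38\sum_{i>C}V_i.
\]

Let $w$ attain the minimum in the definition of $W$. Give weight $1$ to the wins of $a_w$ and to the losses of the other winners. For each $i>C$, let $m$ attain the minimum in \eqref{eq:v}, and give weight $1/(m-\ell+1)$ to the corresponding $m$ losses. An arc named twice gets the larger weight, and all other arcs get weight $0$.

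Consider a tournament that reverses arcs of total weight less than $1$. In it, $a_w$ keeps its wins and so has at most $\ell$ losses. The other winners keep their $\ell$ losses. For each non-winner, at most $m-\ell$ of its $m$ weighted losses are reversed, so it keeps at least $\ell$. Hence $a_w$ is a Copeland winner of that tournament, and the weights form a certificate.

All $v_i$ with $i>C$ are finite, so $\min_l\underline L_l=L_C$. Therefore $\bar r_e=0$ on arcs between winners. On every other arc, $\bar r_e/d(\gamma_e)\le\gamma_e^{-2}\le4\Delta_e^{-2}$. The certificate thus has estimated cost at most $4W+\sum_{i>C}v_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:csc}(d)}\label{app:asym}

In this section the instance is fixed, and constants may depend on it. We show that the certificates of good epochs converge, so that almost all archived comparisons are reused.

For large $k$, a good epoch resolves every pair in Stage 1. By \eqref{eq:res}, it has $0\le\Delta_e-\gamma_e=\cO(\sqrt{k2^{-k}})$. The function $d$ is H\"older continuous on $[0,\frac12]$, so for large $k$ we have $c(y)\le\hat c(y)\le(1+1/k)c(y)$ for all $y\ge0$. With $F_w=\{y\in X_w(E^*):c(y)=c^*\}$, it follows that
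\[
F_w\subseteq Y_w\subseteq\{y\in X_w(E^*):c(y)\le(1+1/k)^2c^*\}.
\]
For large $k$, then, $Y_w$ is non-empty exactly when $F_w$ is, and CSC picks the least such $w$. Let $x^*$ be the unique point of least norm in the compact convex set $F_w$. The chosen $x$ satisfies $\|x\|\le\|x^*\|$ and $c(x)\le(1+1/k)^2c^*$. Any limit of such points as $k\to\infty$ lies in $F_w$ and has norm at most $\|x^*\|$, so it equals $x^*$. By compactness, for each $\epsilon>0$ there is a deterministic $k_\epsilon$ such that every good epoch $k\ge k_\epsilon$ has $B=4^k$ and
\[
x_e/d(\gamma_e)\le x_e^*/d(\Delta_e)+\epsilon\qquad\text{for all }e.
\]

Let $k^*$ be the first $k\ge k_\epsilon$ with $4^k\ge b$, where $b$ is as in Appendix~\ref{app:red}. Then $2^{k^*}\le2^{k_\epsilon}+2\sqrt b$. By \eqref{eq:last}, no regular epoch after $k^*$ begins by time $T$. The searches up to $k^*$ incur regret $\cO(2^{k^*})$. The tests before $k_\epsilon$ incur regret bounded independently of $T$. Up to time $T$, no regular epoch from $k_\epsilon$ to $k^*$ extends the archive of $e$ beyond length $5\cdot2^{k^*}+(x_e^*/d(\Delta_e)+\epsilon)b$. The archives are shared, so this length bounds the test comparisons of $e$ in all these epochs together. With Lemma~\ref{lem:acc}, we get $R_T\le(c^*+K^2\epsilon)b+o(b)$. Dividing by $\ln T$, and letting first $T\to\infty$ and then $\epsilon\to0$, proves the claim.\qed

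\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{The Upper Bound}

We let PC run past time $T$ if necessary, which can only increase its cost.

\emph{Pruning.} Each round multiplies $|A|$ by at most $0.76$, so the sizes of $A$ over all rounds sum to at most $5K$. Pruning therefore uses $\cO(K\ln T/g^2)$ comparisons. A challenge is decided wrongly with probability at most $\exp(-6)<0.01$. If $a_1\in A$, it loses each of its challenges with probability at most $0.02$. By Lemma~\ref{lem:count}, at least $(|A|-1)/2\ge|A|/4$ arms have more than $(|A|-1)/4$ losses within $A$. Each of these loses a challenge with probability at least $0.24$. By Hoeffding's bound, each of these arms, and $a_1$, has its loss rate on the wrong side of $0.13$ with probability at most $T^{-4}$. So $a_1$ survives all rounds with probability at least $1-5KT^{-4}$. Condition on a final set $A$ containing $a_1$. The passes through the second loop are then independent and identically distributed.

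\emph{Cost of a pass.} If $a_i$ beats $a_j$, scanning $a_j$ takes at most $b_-/(2g)$ comparisons in expectation, and it gives a mark with probability at most $T^{-4}$. If $a_j$ beats $a_i$, the scan takes at most $b_+/(2g)$ comparisons in expectation, and it fails to give a mark with probability at most $1/(400(L+1)^2)$. In expectation, at most $2(L+1)$ arms of the second kind are scanned per candidate. Including the recount, a pass has expected length at most
\[
100(L+1)\,\frac{Kb_-+2(L+1)b_+}{2g}+K\Big\lceil\frac{2\ln T}{g^2}\Big\rceil=\cO(\Phi).
\]

\emph{Outcome of a pass.} Call a pass \emph{faulty} if it gives a false mark or if a majority in its recount is wrong. This has probability at most $K^2T^{-4}\le T^{-2}$. If the loop ends on a pass that is not faulty, then
\[
L_w\le\text{marks}(a_w)\le\text{marks}(a_1)\le L_C,
\]
so $a_w$ is a winner. With probability at least $\frac34$, no scan misses any of the first $\min\{L_i,L+1\}$ losses of any candidate $a_i$. If moreover the pass is not faulty, each candidate has exactly $\min\{L_i,L+1\}$ marks, and the loop ends. So there are at most $2$ passes in expectation, and some pass is faulty with probability at most $2T^{-2}$. By Wald's identity, $R_T\le\cO(\Phi)+2T(5KT^{-4}+2T^{-2})=\cO(\Phi)$.

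\subsection{The Lower Bound}

We may assume that the algorithm has $R_T\le\Phi$ on the whole class. All instances below have every gap equal to $g$. Let $D_i$ be the event that $a_i$ is compared with itself more than $T/2$ times. Since $\Phi\le3K^2\ln T/g^2$ and $T\ge(K/g)^{20}$, we have $2K\Phi/T\le T^{-1/2}$. Any comparison involving a non-winner has regret at least $1/K$. So on every instance of the class,
\begin{equation}\label{eq:D}
\Pr(D_i)\le T^{-1/2}\text{ if $a_i$ is not a winner,}\qquad\Pr(D_i^c)\le T^{-1/2}\text{ if $a_i$ is the only winner.}
\end{equation}
Suppose that $a_i$ is not a winner, and that reversing a set $F$ of arcs makes it the only winner of another instance of the class. By \eqref{eq:D} and the Bretagnolle--Huber inequality, the divergence between the two histories is at least $\ln(\sqrt T/4)\ge\frac14\ln T$. Each comparison on $F$ contributes at most $22g^2$. Hence, on the first instance,
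\begin{equation}\label{eq:F}
\E[\text{number of comparisons on }F]\ge\ln T/(88g^2).
\end{equation}

\paragraph{The term $K\ln T$.} Take a transitive tournament, and apply \eqref{eq:F} to the set of losses of each non-winner $a_i$. These sets are disjoint, and a comparison in the $i$-th set has regret at least $L_i/(K-1)$. As $\sum_iL_i/(K-1)=K/2$, we get $R_T\ge K\ln T/(176g^2)$. This proves the theorem when $L$ is below any fixed constant. From now on, we assume that $u=\lfloor L/20\rfloor$ exceeds a sufficiently large absolute constant.

\paragraph{The term $L^2\ln T$.} Split the arms into $2u+1$ \emph{candidates}, including $a_1$, and $h=K-2u-1\ge0.8K$ \emph{weak} arms. Put a balanced tournament on each group. Let $a_1$ lose to $u-1$ fixed weak arms, and let every other candidate $a_i$ lose to a set $U_i$ of $u$ weak arms. Candidates beat all remaining weak arms. Then $a_1$ is the only winner, $L_C=2u-1$, and the other candidates have $2u$ losses. Weak arms have at least $0.4K-1$ losses, so a comparison involving one has regret at least $\frac14$.

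Reversing the losses of $a_i$ to any two members of $U_i$ makes $a_i$ the only winner. This yields $2u\lfloor u/2\rfloor$ disjoint sets $F$, so \eqref{eq:F} gives $R_T=\Omega(L^2\ln T/g^2)$.

\paragraph{The term $KL\ln L$.} Use the same instances, with the sets $U_i$ independent and uniformly random. Fix a candidate $a_i\ne a_1$, condition on the other sets, and write $U=U_i$. For a weak arm $a_j$, let $N_j$ be the number of its comparisons with $a_i$ by time $T$. We claim that
\begin{equation}\label{eq:claim}
\sum_j\E N_j>10^{-4}\,h\ln u/g^2.
\end{equation}
Summing over the $2u$ candidates then gives average regret $\Omega(KL\ln L/g^2)$, as required.

Suppose that \eqref{eq:claim} fails. We will show that two losses of $a_i$ are then likely to remain in doubt. Let $\Lambda_j$ be the log-likelihood ratio of ``$a_j$ beats $a_i$'' against its reverse, computed from these $N_j$ outcomes. It equals $\ln\frac{1+2g}{1-2g}\le5g$ times the difference between the two win counts. Given $U$, this difference is a drift of size $2gN_j$ plus a martingale with second moment at most $\E[N_j\mid U]$. With $y_j=g^2\E N_j$, we get $\E|\Lambda_j|\le10y_j+5\sqrt{y_j}$. The average of the $y_j$ is at most $10^{-4}\ln u$, so concavity gives $\sum_j\E|\Lambda_j|\le h\ln u/16$. Let $J=\{j:|\Lambda_j|\le\frac12\ln u\}$. Then $\E[h-|J|]\le h/8$, and so
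\begin{equation}\label{eq:J1}
\Pr(|J|<h/2)\le\tfrac14.
\end{equation}

Consider for a moment the prior that puts each weak arm in $U$ independently with probability $u/h$. Given the history, the events $j\in U$ are still independent, with their odds multiplied by $\exp(\Lambda_j)$. So each $j\in J$ lies in $U$ with posterior probability at least $\sqrt u/h$. If $|J|\ge h/2$, the posterior mean of $|J\cap U|$ is at least $\sqrt u/2$, and $|J\cap U|\le1$ has posterior probability at most $\exp(-\sqrt u/16)$. Under this prior, $|U|$ has mean and mode $u$ and variance at most $u$. By Chebyshev's inequality, $|U|=u$ therefore has probability at least $1/(7\sqrt u)$. Conditioning on $|U|=u$ returns us to the uniform prior, under which, for large $u$,
\begin{equation}\label{eq:J2}
\Pr(|J|\ge h/2,\ |J\cap U|\le1)\le7\sqrt u\,\exp(-\sqrt u/16)\le\tfrac14.
\end{equation}
By \eqref{eq:J1} and \eqref{eq:J2}, $\Pr(|J\cap U|\ge2)\ge\frac12$.

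Now fix $U$ and distinct $j,j'\in U$. Let $P$ be the law of the history, and let $Q$ be its law when these two losses are reversed. On the event $\{j,j'\in J\}$ we have $dP/dQ=\exp(\Lambda_j+\Lambda_{j'})\le u$. By \eqref{eq:D},
\[
P(j,j'\in J\text{ and }D_i^c)\le u\,Q(D_i^c)\le uT^{-1/2}.
\]
Summing over pairs and adding $P(D_i)$ gives $P(|J\cap U|\ge2)\le(u^3+1)T^{-1/2}<\frac12$ for every $U$. This contradiction proves \eqref{eq:claim}.

The supremum over the class is at least each of the three lower bounds, and hence it is $\Omega(\Phi)$.\qed

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

Let $\epsilon=g\sqrt q$ and $s=\max\{3,\lceil qK\rceil\}$. We build a random instance $\vP$. Arm $a_1$ loses to $a_2$ and $a_3$ and beats the rest, all with gap $g$. The arms $a_2,\dots,a_K$ form a fixed balanced tournament, whose arcs we call \emph{inner}. Each of these arms has at least $(K-3)/2\ge s$ inner losses. Independently for each arm, a uniformly random set of $s$ of its inner losses gets gap $g$, and its other inner losses get gap $\epsilon$. Every outcome of this construction has $C=1$, $L_C=2$ and $\Delta=\Delta_q=g$. Since $s\le3qK$, a given inner loss has gap $g$ with probability at most $2s/(K-3)\le8q$.

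For $i\ge2$, let $\vQ^i$ be obtained from $\vP$ by turning every inner loss of $a_i$ into a win with gap $\epsilon$. In $\vQ^i$, arm $a_i$ is the only winner, it has at most one loss, and $\dmin\ge\epsilon$. Moreover, $\vQ^i$ does not depend on which losses of $a_i$ had gap $g$ in $\vP$.

Assume that (ii) fails. Let $n_0=\lfloor1/(1000qg^2)\rfloor\le T/2$, and let $F_i$ be the event that $a_i$ takes part in at most $n_0$ of the first $T$ comparisons. Under $\vQ^i$, the regret on $F_i$ is at least $T/K$. Hence $\Pr_{\vQ^i}(F_i)\le\frac14$.

Stop the history at time $T$, or when the algorithm selects $a_i$ for the $(n_0+1)$-th time, before it sees the outcome. The stopped history determines $F_i$. Consider the divergence of its law under $\vQ^i$ from its law under $\vP$. Only the inner losses of $a_i$ in $\vP$ contribute. One comparison on such a pair contributes at most $\frac{16}3(2\epsilon)^2\le22qg^2$ if its gap in $\vP$ is $\epsilon$, and at most $\frac{16}3(g+\epsilon)^2\le12g^2$ if its gap is $g$. The expected counts are taken under $\vQ^i$, so they do not depend on which case holds, and they sum to at most $n_0$. Averaged over $\vP$, the divergence is therefore at most
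\[
(22qg^2+8q\cdot12g^2)\,n_0\le0.118<\tfrac18.
\]
By the inequalities of Pinsker and Jensen, the average of $\Pr_{\vP}(F_i)$ is at most $\frac14+\frac14$. So on average $a_i$ takes part in at least $(n_0+1)/2\ge1/(2000qg^2)$ comparisons. In each of them, its own share of the regret is $(L_i-2)/(K-1)\ge\frac14$. Summing over $i\ge2$, the average of $R_T$ over $\vP$ is at least $(K-1)/(8000qg^2)\ge10^{-4}K/(qg^2)$. Some outcome of the construction attains this average, which proves (i).\qed

\end{document}
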